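\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ind}{\mathbf 1}

\title{Quadratic Width Suffices for (Stochastic) Gradient Descent\\ on Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider ReLU networks with $L$ hidden layers, trained from Gaussian initialization to classify $n$ points whose two classes are at distance $\phi$. Zou, Cao, Zhou and Gu (2018) proved that gradient descent finds a global minimum at a width of order $n^{26}$. Later work reduced this to $n^{12}$, and the known margin-based bounds cannot give less than $n^4$ in the worst case. We show that width $\tilde O(n^2L^{10}\phi^{-4})$ suffices. The result covers gradient descent, stochastic gradient descent with any batch size, and a wide class of losses, with polynomially many iterations. The main step shows that a small change of the weights cannot concentrate its effect on the nearly inactive neurons of many separated examples at once. For the exponential loss and $L\ge2$, we further show that width nearly linear in $n$ suffices, provided that either the step size is sufficiently small or the gradients are evaluated at slightly perturbed weights.
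\end{abstract}

\section{Introduction}

Deep networks trained by gradient methods routinely fit their training data, although the training loss is neither convex nor smooth. Over-parameterization gives one explanation: a wide network can fit the data without moving far from its random initialization, and the loss is well behaved there. How wide the network must be for this argument to work is much less clear.

Our starting point is the theorem of \citet{zou2018}. They consider binary classification with an $L$-hidden-layer ReLU network of width $m$, and require only that differently labeled inputs be $\phi$ apart. They prove that gradient descent (GD) and stochastic gradient descent (SGD) reach arbitrarily small loss when $m$ is polynomial in $L$, $1/\phi$ and the sample size $n$. Table~\ref{tab} lists the later improvements. To our knowledge, the best bound stated for this problem is that of \citet{chen2021}.

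\citet{chen2021} and \citet{li2025} also give bounds of order $\gamma_{\rm NTK}^{-8}$, where $\gamma_{\rm NTK}$ is the normalized margin of the tangent features. For random labels and fixed depth, $\gamma_{\rm NTK}=\tilde O(n^{-1/2})$. Hence even an optimal margin estimate would leave these bounds at $n^4$.

The exponent $4$ has a simple cause. Training moves the weights by $\tau\approx\sqrt{n/m}$. Changes of activation pattern can then alter the gradient of one example by a relative amount $\tau^{1/3}$. The average gradient can be $\sqrt n$ times smaller than the individual ones, so adding up the errors requires $\tau^{1/3}\le n^{-1/2}$, that is, $m\ge n^4$. We estimate the error of the average directly, and in effect replace $\tau^{1/3}$ by $\tau$. Our contributions are the following.
\begin{itemize}
\item GD reaches zero training error at width $\tilde O(n^2L^{10}\phi^{-4})$, in $\tilde O(n^2L/\phi)$ iterations. All hidden layers are trained, the loss need not be convex, and the input dimension is arbitrary.
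\item SGD needs only the same width, for every batch size, and also takes polynomially many iterations.
\item For the exponential loss and $L\ge2$, width $\tilde O(nL\phi^{-15})$ suffices for GD and SGD with sufficiently small steps. At this width we prove a polynomial iteration bound only when gradients are evaluated at randomly perturbed weights.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\hline
 & Loss & Separated pairs & Width, GD & Width, SGD\\
\hline
\citet{zou2018} & general & opposite labels & $n^{26}L^{38}\phi^{-8}$ & $n^{28}L^{38}\phi^{-8}$\\
\citet{allen2019} & square & all & $n^{24}L^{12}\phi^{-8}$ & $n^{24}L^{12}B\phi^{-8}$\\
\citet{zougu2019} & square & all & $n^{8}L^{12}\phi^{-4}$ & $n^{17}L^{12}B^{-4}\phi^{-8}$\\
\citet{chen2021} & logistic & opposite labels & $n^{12}L^{22}\phi^{-4}$ & --\\
Theorems~\ref{thm:gd}, \ref{thm:sgd} & general & opposite labels & $n^{2}L^{10}\phi^{-4}$ & $n^{2}L^{10}\phi^{-4}$\\
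Theorem~\ref{thm:lin} (small steps) & exponential & opposite labels & $nL\phi^{-15}$ & $nL\phi^{-15}$\\
\hline
\end{tabular}
\caption{Sufficient widths for deep ReLU networks, omitting logarithms and the target accuracy. $B$ is the batch size.}\label{tab}
\end{table}

Section~\ref{sec:rel} reviews related work and Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:main} states the results, Section~\ref{sec:proof} proves them, and Section~\ref{sec:concl} lists open questions. The appendices prove the estimates on the network that Section~\ref{sec:proof} uses.

\section{Related Work}\label{sec:rel}

\noindent\textbf{One-hidden-layer networks.} For the square loss, \citet{songyang2019} need width of order $n^4$ when the least eigenvalue of the tangent kernel is treated as a constant, and $n^2$ under further assumptions on the data. \citet{munteanu2022} reach $n^2$ with a coupled initialization. For classification, \citet{ji2020} introduced the $\gamma_{\rm NTK}^{-8}$ bound. \citet{telgarsky2022} obtains the inverse square of a related margin when the output layer is also trained, under a different scaling. These results do not cover deep networks.

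\smallskip\noindent\textbf{Deep networks with other initializations.} \citet{nguyen2021} trains the output layer as well. He shows that one layer of width $n$ suffices from a specially scaled starting point, and width about $n^3$ for random data and a LeCun-type initialization. \citet{bombari2022} reach width about $\sqrt n$ for smooth activations, random data and a tailored initialization. We keep the initialization and the worst-case data of \citet{zou2018}.

\smallskip\noindent\textbf{Techniques that we borrow.} The plan of analyzing the initialization and then a ball around it, and the bounds for matrix products on sparse vectors, come from \citet{zou2018} and \citet{allen2019}. Bounding the length of the trajectory by the decrease of the loss follows \citet{zougu2019}. Our kernel lower bounds adapt the Taylor-tail argument of \citet{panigrahi2020} and \citet{becchetti2026}. The latter credit Song (2026) with the sharp order $\phi/\sqrt{\log n}$ for the least eigenvalue of the one-hidden-layer tangent kernel on pairwise separated data. The small-step limit follows \citet{davis2020} and \citet{bolte2021}, and randomized smoothing is standard \citep{duchi2012}. The main new ingredients are Theorem~\ref{thm:init}(v) and Theorems~\ref{thm:pert} and~\ref{thm:margin}.

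\section{Problem Setup and Preliminaries}\label{sec:setup}

\subsection{Notation}
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_*$ the nuclear norm. For a collection $D=(D_1,\dots,D_L)$, let $\|D\|_F^2=\sum_l\|D_l\|_F^2$. For $S\subseteq[m]$, let $P_S$ be the coordinate projection and $u_S=P_Su$. Scalar functions act on matrices entrywise, and $\circ$ is the entrywise product.

Throughout, $\epsilon,\delta\in(0,1/2)$ and $\Lambda=\log(m/\delta)$. Constants $C,c>0$ depend at most on the loss and may change between occurrences. We write $X\lesssim Y$ for $X\le C\Lambda^CY$. A hypothesis $X\ll Y$ means $C\Lambda^CX\le Y$ for a sufficiently large $C$. Our width conditions make $\Lambda$ larger than any given constant. Finally, let
\[
I_t(\epsilon)=1+\int_\epsilon^1u^{-t}\,du .
\]
This is bounded for fixed $t<1$, equals $1+\log(1/\epsilon)$ for $t=1$, and equals $1/\epsilon$ for $t=2$.

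\subsection{Problem Setup}
Given $(x_i,y_i)\in\RR^d\times\{\pm1\}$ for $i\in[n]$, the network, its margins and the training loss are
\[
f_W(x)=v^\top\sigma(W_L\cdots\sigma(W_1x)\cdots),\qquad q_i(W)=y_if_W(x_i),\qquad \cL(W)=\frac1n\sum_{i=1}^n\ell(q_i(W)).
\]
Here $\sigma$ is the ReLU, $W_1\in\RR^{m\times d}$, and $W_2,\dots,W_L\in\RR^{m\times m}$. The vector $v\in\{\pm1\}^m$ is fixed and its entries sum to zero. We take equal widths, whereas \citet{zou2018} let them differ by a factor of two.

\begin{assumption}\label{as:data}
Each $x_i$ is a unit vector with last coordinate $\mu>0$. There is $0<\phi\le\min\{\mu,1/L\}$ such that $\|x_i-x_{i'}\|\ge\phi$ whenever $y_i\ne y_{i'}$.
\end{assumption}
The upper bound on $\phi$ can always be met by decreasing $\phi$. It is also imposed in the initialization theorem of \citet{zou2018}.

\begin{assumption}\label{as:loss}
The loss $\ell$ is nonnegative, $\ell'$ is $\lambda$-Lipschitz, and $-\ell'\ge\alpha\min\{1,\ell\}^p$ for some $\alpha>0$ and $p\in[1/2,1]$.
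\end{assumption}
This follows from the loss assumptions of \citet{zou2018}. Nothing is lost by taking $p\ge1/2$, because smoothness gives $|\ell'|^2\le2\lambda\ell$. On $[0,\infty)$ we have $-\ell'\ge c\ell$, so $\ell$ and $\ell'$ decay exponentially.

\begin{assumption}\label{as:growth}
There is $c_1>0$ such that $c_1\ell(x)\le(1+|x|)|\ell'(x)|$ for all $x$.
\end{assumption}
Under Assumption~\ref{as:loss}, this holds if $\ell$ is convex, or Lipschitz, or satisfies $-\ell'\ge\alpha\ell^p$ everywhere. It therefore covers the logistic loss ($p=1$), the squared hinge loss ($p=1/2$), and every loss in the SGD theorem of \citet{zou2018}. Remark~\ref{rem:growth} removes it at the price of a factor $n$.

\subsection{Optimization Algorithms}
\noindent\textbf{Gaussian initialization.} The entries of $W^{(0)}$ are independent $N(0,2/m)$ variables.

\noindent\textbf{Gradient descent.} The update is $W^{(k+1)}=W^{(k)}-\eta\nabla\cL(W^{(k)})$, where $\nabla$ is computed by backpropagation with $\sigma'(0)=0$.

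\noindent\textbf{Stochastic gradient descent.} At each step, $\nabla\cL$ is replaced by the average of $\ell'(q_i)\nabla q_i$ over $B$ fresh indices, drawn independently and uniformly from $[n]$.

\subsection{Preliminaries}
From now on $W=W^{(0)}$ and $\cB(\tau)=\{V:\|V-W\|_F\le\tau\}$.
\begin{itemize}
\item\textbf{Forward pass.} Let $x_{0,i}=x_i$, $z_{l,i}=W_lx_{l-1,i}$, $\Sigma_{l,i}=\mathrm{Diag}(\ind\{z_{l,i}>0\})$ and $x_{l,i}=\Sigma_{l,i}z_{l,i}$. Let $\rho_l$ be the Gram matrix of the unit vectors $x_{l,i}/\|x_{l,i}\|$. The neurons near their threshold form the sets
\[
\cA_{l,i}(s)=\{j:|(z_{l,i})_j|\le s/\sqrt m\}.
\]
\item\textbf{Derivatives.} For $1\le r<l$, let $N_{l,r,i}=\Sigma_{l,i}W_l\cdots\Sigma_{r+1,i}W_{r+1}$, and let $N_{l,l,i}=I$. Put $M_{l,r,i}=W_lN_{l-1,r,i}$ and $b_{l,i}=N_{L,l,i}^\top v$. The derivative of $z_{l,i}$ in the direction $D$ is
\[
J_{l,i}D=D_lx_{l-1,i}+\sum_{r<l}M_{l,r,i}\Sigma_{r,i}D_rx_{r-1,i}.
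\]
\item\textbf{Weighted gradients.} For $a\in\RR_+^n$, let $G(V,a)=\sum_ia_i\nabla q_i(V)$. Then $-\nabla\cL(V)=G(V,a(V))$, where $a_i(V)=|\ell'(q_i(V))|/n$.
\item\textbf{Chain rule.} Along a Lipschitz curve $V(t)$, we have $\frac d{dt}q_i(V)=\la\nabla q_i(V),\dot V\ra$ for almost every $t$, whatever values $\sigma'$ is given at vanishing pre-activations. Indeed, a Lipschitz function of $t$ and its positive part both have derivative zero almost everywhere on its zero set.
\end{itemize}

\section{Main Theory}\label{sec:main}

In this section $C_0$ is a sufficiently large constant that depends only on the loss.

\subsection{Gradient Descent}
\begin{theorem}\label{thm:gd}
Let Assumptions~\ref{as:data}--\ref{as:growth} hold, let $\eta\le(C_0\Lambda^{C_0}Lm)^{-1}$, and let
\begin{equation}\label{eq:width}
m\ge C_0\Lambda^{C_0}\,n^2L^{10}\phi^{-4}\,I_p(\epsilon)^2 .
\end{equation}
With probability at least $1-\delta$, GD satisfies $\cL(W^{(K)})\le\epsilon$ for some
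\begin{equation}\label{eq:iter}
K\lesssim\frac{n\,(n+I_{2p}(\epsilon))}{\eta m\phi}.
\end{equation}
\end{theorem}

\begin{remark}
The exponents of $n$ and $L$ in \eqref{eq:width} are smaller than in each earlier row of Table~\ref{tab}, and that of $1/\phi$ is no larger. The width is independent of $\epsilon$ for $p<1$ and polylogarithmic in $1/\epsilon$ for $p=1$. In \citet{zou2018} it grows polynomially in $1/\epsilon$ whenever $p>1/2$.
\end{remark}

\subsection{Stochastic Gradient Descent}
\begin{theorem}\label{thm:sgd}
Let Assumptions~\ref{as:data}--\ref{as:growth} and \eqref{eq:width} hold. Let $B\ge1$ and
\[
\eta\le\frac1{C_0\Lambda^{C_0}Lm}\min\Big\{1,\frac{B\phi}{nL\log(1/\epsilon)}\Big\}.
\]
With probability at least $1-\delta$, SGD satisfies $\cL(W^{(K)})\le\epsilon$ for some $K$ obeying \eqref{eq:iter}.
\end{theorem}

A loss below $\ell(0)/n$ forces every margin to be positive. Taking the largest permitted step sizes gives the following.

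\begin{corollary}
Let Assumptions~\ref{as:data}--\ref{as:growth} hold and $\ell(0)>0$. If $m=\tilde\Omega(n^2L^{10}\phi^{-4})$, then with high probability GD reaches zero training error in $\tilde O(n^2L/\phi)$ iterations, and SGD in $\tilde O\big(n^2L/\phi+n^3L^2/(B\phi^2)\big)$ iterations.
\end{corollary}

\subsection{Linear Width for the Exponential Loss}
\begin{theorem}\label{thm:lin}
Let Assumption~\ref{as:data} hold, let $L\ge2$ and $\ell(x)=e^{-x}$, and suppose that
\[
m\ge C_0\Lambda^{C_0}\,nL\phi^{-15}\log^2(1/\epsilon).
\]
With probability at least $1-\delta/2$ over $W^{(0)}$, the following hold for both GD and SGD.
\begin{enumerate}[label=(\alph*)]
\item There is $\eta_0>0$, depending on the data, $W^{(0)}$, $\epsilon$ and $\delta$, such that for each $\eta\le\eta_0$ the algorithm reaches $\cL\le\epsilon$ with probability at least $1-\delta/2$.
\item Suppose that the $k$-th (stochastic) gradient is evaluated at $W^{(k)}+\xi_k$, where the $\xi_k$ are independent and uniform in the Frobenius ball of radius $1/m$. For a suitable step size, the algorithm reaches $\cL\le\epsilon$ in $\mathrm{poly}(m,d,1/\epsilon,1/\delta)$ iterations with probability at least $1-\delta/2$.
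\end{enumerate}
\end{theorem}

\section{Proof of the Main Theory}\label{sec:proof}

The proof has four steps.
\begin{enumerate}
\item Theorem~\ref{thm:init} describes the network at initialization.
\item Theorem~\ref{thm:pert} shows that every weighted gradient has a small relative error in a ball of radius about $n^{-1/2}$.
\item Lemmas~\ref{lem:block} and~\ref{lem:stay} show that the loss decreases and that the iterates remain in this ball.
\item For Theorem~\ref{thm:lin}, we use instead a weaker property that holds in a much larger ball (Theorem~\ref{thm:margin}).
\end{enumerate}

Examples of the same class may be arbitrarily close, so we need a measure of the size of $a\in\RR^n_+$ that accounts for clusters. Let $\nu$ be the least even integer above $C_1\Lambda/\phi^2$, for a large absolute constant $C_1$, and let $h=\nu^{-1/2}$. Thus $\phi\lesssim h\le\phi\le1/L$. Write $i\sim i'$ if $\rho_{L-1}(i,i')\ge1-h^2$, and set
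\[
\|a\|_\sim^2=\sum_{i\sim i'}a_ia_{i'},\qquad\text{so that}\qquad \|a\|_1/\sqrt n\le\|a\|\le\|a\|_\sim\le\|a\|_1 .
\]
A number is called dyadic if it is an integer power of $2$.

\begin{theorem}\label{thm:init}
Let Assumption~\ref{as:data} hold and $m\gg nL^2\phi^{-4}$. Fix $\theta\ge12\sqrt\Lambda/h$. With probability at least $1-\delta/4$, the following hold for all examples and layers, with constants independent of $\theta$.
\begin{enumerate}[label=(\roman*)]
\item $1/2\le\|x_{l,i}\|\le2$, $|q_i(W)|\le C\sqrt\Lambda$ and $\|b_{l,i}\|_\infty\le C\sqrt\Lambda$.
\item Let $0\le l<L$. If $y_i\ne y_{i'}$, then $|\rho_l(i,i')|^\nu\le m^{-2}$. If $i\not\sim i'$, then $1-\rho_l(i,i')^2\ge h^2/2$.
\item If $|S|,|S'|\le\beta m$ with $\beta\le1/(L\Lambda)$, then $M=M_{l,r,i}$ satisfies
\[
\|M\|\lesssim\sqrt L,\qquad\|P_SM\|+\|MP_{S'}\|\lesssim1,\qquad\|P_SMP_{S'}\|\lesssim\sqrt\beta .
\]
Consequently $\|J_{l,i}D\|\lesssim L\|D\|_F$ and $\|(J_{l,i}D)_S\|\lesssim\sqrt L\|D\|_F$.
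\item $|\cA_{l,i}(s)|\le Csm$ for all $s\ge n\Lambda/m$.
\item For every probability vector $a$ and dyadic $s\in[n\Lambda/m,1]$, there is a set $\cH_l(s)\subseteq[m]$ such that, for all $D$,
\[
\sum_ia_i|\cA_{l,i}(s)\cap\cH_l(s)|\le\frac{Cm\|a\|_\sim^2}\theta,\qquad
\sum_ia_i\big\|(J_{l,i}D)_{\cA_{l,i}(s)\setminus\cH_l(s)}\big\|^2\lesssim L\theta s\|D\|_F^2 .
\]
\item $\|G(W,a)\|_F\ge\gamma\|a\|_\sim$ for all $a\in\RR_+^n$, where $\gamma=c\sqrt{mh}$.
\end{enumerate}
\end{theorem}

Part (v) is the key estimate. For a single example, $D$ can place its whole effect on the small set $\cA_{l,i}(s)$. On average over the examples, and apart from a few exceptional pairs of an example and a neuron, the effect on this set is only proportional to $s$.

\begin{theorem}\label{thm:pert}
Let Assumption~\ref{as:data} hold and $m\gg n^2L^{10}\phi^{-4}$. There are deterministic $\theta$, $\tau\gtrsim\phi^{3/2}L^{-5}n^{-1/2}$ and $\Gamma\lesssim\sqrt{Lm}$ such that, on the event of Theorem~\ref{thm:init}, all $V\in\cB(\tau)$, $i\in[n]$ and $a\in\RR_+^n$ satisfy
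\[
\|\nabla q_i(V)\|_F\le\Gamma,\qquad\|G(V,a)-G(W,a)\|_F\le\Lambda^{-1}\|G(W,a)\|_F .
\]
\end{theorem}

\begin{theorem}\label{thm:margin}
Let Assumption~\ref{as:data} hold, $L\ge2$ and $m\gg nL^2\phi^{-4}$. There are deterministic $\tau_1\gtrsim\phi^{9/2}L^{-1/2}$, $\gamma_1\gtrsim\phi^3\sqrt{m/n}$ and $\Gamma\lesssim\sqrt{Lm}$ with the following property. With probability at least $1-\delta/2$, Theorem~\ref{thm:init}(i) holds and there is $U$ with $\|U\|_F=1$ such that
\[
\|\nabla q_i(V)\|_F\le\Gamma\quad\text{and}\quad\la\nabla q_i(V),U\ra\ge\gamma_1\qquad\text{for all }i\in[n],\ V\in\cB(\tau_1).
\]
\end{theorem}

\subsection{Proof of Theorems~\ref{thm:gd} and~\ref{thm:sgd}}

Work on the event of Theorem~\ref{thm:init}. By part (i) and smoothness, $\cL_0:=\cL(W)\le C\Lambda$. Put $\zeta=1/\Lambda$ and $r_0=\sqrt n/\gamma$. We have $\gamma\le\Gamma$, and \eqref{eq:width} gives
\begin{equation}\label{eq:room}
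r_0I_p(\epsilon)\ll\tau .
\end{equation}
Integrating Theorem~\ref{thm:pert} along a segment shows that, for $V,V'\in\cB(\tau)$ and $a\in\RR_+^n$,
\begin{equation}\label{eq:linear}
\Big|\sum_ia_i\big(q_i(V')-q_i(V)\big)-\la G(W,a),V'-V\ra\Big|\le\zeta\|G(W,a)\|_F\|V'-V\|_F .
\end{equation}

A single stochastic step is mostly noise, so we apply \eqref{eq:linear} to blocks of $T=\lfloor\zeta/(2\lambda\Gamma^2\eta)\rfloor\ge1$ steps. Let $\bar\eta=T\eta$. For a block that starts at $V$ and ends at $V^+$, write
\[
a=a(V),\quad G=G(W,a),\quad g=\|G\|_F,\quad\cL=\cL(V),\quad\cL^+=\cL(V^+).
\]
By Theorem~\ref{thm:init}(vi), $\|a\|\le g/\gamma$ and $\|a\|_1\le r_0g$. Call the block \emph{admissible} if $V\in\cB(\tau/2)$ and $\epsilon<\cL\le\cL_0$. Call it \emph{good} if
\[
\|V^+-V-\bar\eta G\|_F\le3\zeta\bar\eta g .
\]

\begin{lemma}\label{lem:block}
An admissible block of GD is good. Given the past, an admissible block of SGD is good with probability at least $1-2\exp(-c\zeta^2\gamma^2TB/(n\Gamma^2))$. Every good admissible block satisfies
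\begin{equation}\label{eq:descent}
\cL-\cL^+\ge\bar\eta g^2/2,\qquad\|V^+-V\|_F\le2\bar\eta g\le4(\cL-\cL^+)/g .
\end{equation}
\end{lemma}

\begin{proof}
Since $g\le\Gamma\|a\|_1\le\Gamma\sqrt{2\lambda\cL_0}$, we have $2\bar\eta g\le Cr_0\le\tau/2$. Let $\|V'-V\|_F\le2\bar\eta g$. Then $V'\in\cB(\tau)$ and $|a_i(V')-a_i|\le2\lambda\Gamma\bar\eta g/n\le\zeta g/(n\Gamma)$. With Theorem~\ref{thm:pert}, this gives
\[
\|\nabla\cL(V')+G\|_F\le2\zeta g,\qquad\|a(V')\|\le2g/\gamma .
\]
An index $i$ sampled at $V'$ contributes the vector $na_i(V')\nabla q_i(V')$. This vector has mean $-\nabla\cL(V')$, norm at most $2n\Gamma g/\gamma$, and second moment at most $4n\Gamma^2g^2/\gamma^2$. Center the $TB$ contributions of the block, and stop their sum when an iterate is farther than $2\bar\eta g$ from $V$.

We use the following inequality of \citet[Theorem~3.4]{pinelis1994}. If a martingale in a Hilbert space has increments bounded by $A$ and total conditional variance at most $\varsigma^2$, then its norm ever exceeds $t$ with probability at most $2\exp(-t^2/(2\varsigma^2+2At/3))$. Hence, with the stated probability, all partial sums have norm at most $\zeta TBg$. For GD there is no such noise.

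On this event, the displacement after $k\le T$ steps differs from $k\eta G$ by at most $2\zeta k\eta g+\zeta\bar\eta g\le3\zeta\bar\eta g$, up to and including the stopping time. The displacement is thus below $2\bar\eta g$. So the sum is never stopped, and the block is good.

For a good block, smoothness of $\ell$ and \eqref{eq:linear} yield
\[
\cL^+-\cL\le-\la G,V^+-V\ra+2\zeta\bar\eta g^2+\tfrac\lambda2\Gamma^2(2\bar\eta g)^2\le-(1-6\zeta)\bar\eta g^2 .
\]
This proves \eqref{eq:descent}.
\end{proof}

\begin{lemma}\label{lem:stay}
If the first $k$ blocks are admissible and good, then the $k$-th block ends in $\cB(\tau/2)$.
\end{lemma}

\begin{proof}
The loss decreases from block to block, so the blocks with $\cL\ge1/n$ come first. We show by induction that they end within distance $\Lambda^2r_0$ of $W$.

Assumption~\ref{as:growth} and the exponential decay of $\ell'$ give, for all $x$,
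\[
x|\ell'(x)|+c_1\ell(x)\le(1+2\max\{x,0\})|\ell'(x)|\le C\Lambda|\ell'(x)|+c_1/(2n).
\]
Averaging over $x=q_i(V)$ and using $\cL\ge1/n$ and $|q_i(W)|\le C\sqrt\Lambda$, we get
\[
\sum_ia_i\big(q_i(V)-q_i(W)\big)\le C\Lambda r_0g-c_1\cL/2 .
\]
Let $r=\|V-W\|_F\le\Lambda^2r_0$ and $r_+=\|V^+-W\|_F$. By \eqref{eq:linear} and goodness,
\[
r_+^2-r^2\le2\bar\eta\big(C\Lambda r_0g-c_1\cL/2+4\zeta gr\big)+4\bar\eta^2g^2
\le C\Lambda^2r_0^2\,\frac{\bar\eta g^2}{\cL}\le C\Lambda^2r_0^2\,\frac{\cL-\cL^+}{\cL}.
\]
The middle step uses $\zeta r\le\Lambda r_0$, the inequality $X-Y\le X^2/(4Y)$, and $\bar\eta\cL\le Cr_0^2$. Over these blocks, the ratios $(\cL-\cL^+)/\cL$ sum to at most $1+\log(n\cL_0)\le C\Lambda$. Hence $r_+^2\le C\Lambda^3r_0^2\le\Lambda^4r_0^2$, which closes the induction.

When $\cL<1/n$, every individual loss is below $1$, so $\|a\|_1\ge\alpha(n\cL)^p/n$. By \eqref{eq:descent},
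\[
\|V^+-V\|_F\le\frac{4r_0}\alpha\cdot\frac{n\cL-n\cL^+}{(n\cL)^p}.
\]
The second factor is at most $1$ for the last block, and its sum over the other blocks is at most $\int_\epsilon^1u^{-p}du$. The total distance is therefore at most $\Lambda^2r_0+4r_0I_p(\epsilon)/\alpha$, which is below $\tau/2$ by \eqref{eq:room}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:gd} and~\ref{thm:sgd}]
By the two lemmas, if all blocks so far were good and the loss still exceeds $\epsilon$, then the next block is admissible. If some individual loss is at least $1$, then $\|a\|\ge\alpha/n$. Otherwise $\|a\|^2\ge\alpha^2\cL^{2p}/n$ by Jensen's inequality. In both cases, \eqref{eq:descent} and $g\ge\gamma\|a\|$ give
\[
\alpha^2\bar\eta\gamma^2/2\le(n^2+n\cL^{-2p})(\cL-\cL^+).
\]
Sum this over the blocks that end with loss above $\epsilon$. It follows that the loss drops to $\epsilon$ within $k_*\lesssim n(n+I_{2p}(\epsilon))/(\bar\eta\gamma^2)$ good blocks. The number $Tk_*$ obeys \eqref{eq:iter}, which proves Theorem~\ref{thm:gd}.

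For SGD, $\log k_*\le C(\Lambda+\log(1/\epsilon))$, and the step size condition gives $TB\gg nL\log(1/\epsilon)/\phi$. By Lemma~\ref{lem:block} and a union bound, the probability that one of the first $k_*$ blocks is admissible but not good is at most $\delta/2$.
\end{proof}

\begin{remark}\label{rem:growth}
Assumption~\ref{as:growth} was used only for the blocks with $\cL\ge1/n$ in Lemma~\ref{lem:stay}. Without it, \eqref{eq:descent} and $g\ge\alpha\gamma\min\{1/n,\cL/\sqrt n\}$ bound their total length by $C\Lambda\sqrt n\,r_0$. Both theorems then hold with $n^3$ in place of $n^2$ in \eqref{eq:width}. This covers every loss allowed by \citet{zou2018}.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:lin}}

Work on the event of Theorem~\ref{thm:margin}. Now $\cL(W)\le\cL_0:=e^{C\sqrt\Lambda}\le m/\delta$. Since $|\ell'|=\ell$, that theorem and the width condition give
\begin{equation}\label{eq:cert}
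\la-\nabla\cL(V),U\ra\ge\gamma_1\cL(V)\quad\text{on }\cB(\tau_1),\qquad\frac{4(3+\log(\cL_0/\epsilon))}{\gamma_1}\le\frac{\tau_1}2 .
\end{equation}

\begin{proof}[Proof of part (a)]
Write the update as $W^{(k+1)}=W^{(k)}-\eta\nabla\cL(W^{(k)})+E_k$ and assign time $k\eta$ to the $k$-th iterate. Stop on leaving $\cB(\tau_1)$ or on reaching time $t_*=2/(\gamma_1^2\epsilon)$. We claim that there is $\eta_1>0$ such that the stopped sequence reaches $\cL\le\epsilon$ whenever $\eta$ and the norms of all partial sums of the $E_k$ are at most $\eta_1$.

The claim suffices. For GD, $E_k=0$. For SGD, the stopped partial sums form a martingale with second moment $O(\eta)$, and Doob's inequality applies.

If the claim fails, take counterexamples with $\eta_1\to0$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a Lipschitz curve $V:[0,t_1]\to\cB(\tau_1)$ on which $\cL\ge\epsilon$. Either $t_1=t_*$, or $\|V(t_1)-W\|_F=\tau_1$.

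Wherever $\dot V(t)$ exists, it is a convex combination of limit points of $-\nabla\cL(V')$ as $V'\to V(t)$ within $\cB(\tau_1)$. Each of these finitely many limit points is a negative backpropagation gradient at $V(t)$, for some choice of $\sigma'$ at the vanishing pre-activations. The chain rule and \eqref{eq:cert} give, almost everywhere,
\[
\tfrac d{dt}\cL(V)=-\|\dot V\|_F^2,\qquad\|\dot V\|_F\ge\gamma_1\cL(V).
\]
Hence $\cL(V(t))\le1/(\gamma_1^2t)$, which excludes $t_1=t_*$. Also $\|\dot V\|_F\le-\gamma_1^{-1}\frac d{dt}\log\cL(V)$, so the curve has length at most $\gamma_1^{-1}\log(\cL_0/\epsilon)<\tau_1$. This excludes the other case.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $\hat\cL(V)=\EE\cL(V+\xi)$, with $\xi$ distributed as $\xi_k$. By the chain rule and Fubini's theorem, the algorithm uses unbiased estimates of $\nabla\hat\cL$. On $\cB(\tau_1/2)$ we have $e^{-1}\le\hat\cL/\cL\le e$, because $\Gamma\le m$. There we also have $\|\nabla\hat\cL\|_F\ge\gamma_1\hat\cL$, by \eqref{eq:cert}.

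Let $V\in\cB(\tau_1/2)$ satisfy $\epsilon/e<\hat\cL(V)\le e\cL_0$. Then $g:=\|\nabla\hat\cL(V)\|_F\ge g_0:=\gamma_1\epsilon/e$. Within distance $2/m$ of $V$, all sample gradients have norm at most $A=e^4n\Gamma\cL_0$. Comparing the volumes of two shifted balls shows that $\nabla\hat\cL$ is $A'$-Lipschitz within distance $1/m$ of $V$, where $A'=2Am(md+Lm^2)$. Set
\[
\bar\eta=\frac{g_0}{10AA'},\qquad k_*=\Big\lceil\frac{2e\cL_0}{\bar\eta g_0^2}\Big\rceil,\qquad T=\Big\lceil\frac{200A^2k_*}{g_0^2\delta}\Big\rceil,\qquad\eta=\frac{\bar\eta}T .
\]
During $T$ steps from $V$, the iterate moves by at most $\bar\eta A\le1/m$, so $\nabla\hat\cL$ changes by at most $g_0/10$. By Chebyshev's inequality, the average noise has norm at most $g_0/10$, except with probability $\delta/(2k_*)$. The block then ends at $V^+=V-\bar\eta(\nabla\hat\cL(V)+E)$ with $\|E\|_F\le g/5$. Therefore
\[
\hat\cL(V)-\hat\cL(V^+)\ge\frac{\bar\eta g^2}2,\qquad\|V^+-V\|_F\le\frac4{\gamma_1}\cdot\frac{\hat\cL(V)-\hat\cL(V^+)}{\hat\cL(V)}.
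\]
By the second inequality and \eqref{eq:cert}, the blocks end in $\cB(\tau_1/2)$ until $\hat\cL\le\epsilon/e$, at which point $\cL\le\epsilon$. By the first, this takes at most $k_*$ blocks. The number $Tk_*$ is polynomial in $m,d,1/\epsilon$ and $1/\delta$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

Width quadratic in the sample size lets GD and SGD fit any two separated classes with a deep ReLU network in polynomial time. For the exponential loss, nearly linear width is enough with small steps or perturbed gradients. We have not proved the linear bound for the logistic loss, nor a polynomial iteration bound for unperturbed GD at that width. We also do not claim that either width is optimal: a deep network has about $n$ parameters already at width $\sqrt n$, and the range between $\sqrt n$ and $n$ remains open in this setting.

\appendix

\section{Proof of Theorem~\ref{thm:init}}

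We reveal the layers in order. Given the layers below $l$, write
\[
(z_{l,i})_j=\sqrt{2/m}\,\|x_{l-1,i}\|\,u_{ij}.
\]
The vectors $(u_{ij})_{i\in[n]}$, for $j\in[m]$, are then independent $N(0,\rho_{l-1})$. Each event below fails with probability at most $e^{-C\Lambda}$, with $C$ as large as we wish. There are polynomially many events in $m$, so a union bound covers them all. We use three standard tools.
\begin{enumerate}[label=(T\arabic*)]
\item Let $\xi_1,\dots,\xi_m\in\RR^n$ be i.i.d.\ with $\|\xi_j\|^2\le R$ and second moment matrix $K$, and let $\varepsilon=CR\Lambda/m$. With the above probability,
\[
\tfrac12K-\varepsilon I\preceq\tfrac1m\textstyle\sum_j\xi_j\xi_j^\top\preceq2K+\varepsilon I .
\]
This is the matrix Chernoff bound \citep[Theorem~5.1.1]{tropp2015} for the matrices $(K+\varepsilon I)^{-1/2}(\xi_j\xi_j^\top+\varepsilon I)(K+\varepsilon I)^{-1/2}$, which have mean $I$ and norm at most $1+R/\varepsilon$.
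\item If $Z$ is a standard Gaussian matrix with $k$ rows and $Y$ is fixed, then $\|ZY\|\le\|Y\|_F+(\sqrt k+t)\|Y\|$ except with probability $e^{-t^2/2}$ \citep[Propositions~10.1 and~10.3]{halko2011}.
\item If a $d_1\times d_2$ matrix $X$ is a linear function of a standard Gaussian vector, then $(\EE\|X\|)^2\le2\log(d_1+d_2)\max\{\|\EE X^\top X\|,\|\EE XX^\top\|\}$ \citep[Theorem~4.1.1]{tropp2015}.
\end{enumerate}

For standard normal $u,u'$ with correlation $\rho$, recall the arc-cosine kernels
\[
\Psi_0(\rho)=\Pr(u,u'>0)=\frac14+\frac{\arcsin\rho}{2\pi},\qquad\Psi_1(\rho)=2\EE\sigma(u)\sigma(u').
\]
They satisfy $\Psi_1'=2\Psi_0$, $\Psi_1(0)=1/\pi$ and $\Psi_1(1)=1$. So $\Psi_1$ is increasing, and $\rho\le\Psi_1(\rho)\le\rho+C(1-\rho)^{3/2}$. Both kernels have nonnegative Taylor coefficients. For even $t\ge2$, the coefficient of $\rho^t$ is of order $t^{-3/2}$ in $\rho\Psi_0(\rho)$ and of order $t^{-5/2}$ in $\Psi_1(\rho)$.

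Let $Q_l$ be the average of the entrywise powers $\rho_l^{\circ t}$ over even $t\in[\nu,2\nu]$. It has unit diagonal and nonnegative entries. By the Schur product theorem,
\begin{equation}\label{eq:tail}
Q_l\succeq0,\qquad\rho_l\circ\Psi_0(\rho_l)\succeq chQ_l,\qquad\Psi_1(\rho_l)\succeq ch^3Q_l,\qquad\Psi_0(\rho_l)\succeq\rho_l/(2\pi).
\end{equation}

\begin{proof}[Proof of the norm bound in (i), and of (ii) and (iv)]
By Bernstein's inequality, $\frac2m\sum_j\sigma(u_{ij})\sigma(u_{i'j})$ is within $C\sqrt{\Lambda/m}$ of $\Psi_1(\rho_{l-1}(i,i'))$. Taking $i=i'$ gives the norm bound. It also follows that $|\rho_l-\Psi_1(\rho_{l-1})|\le\varepsilon_0:=C\sqrt{\Lambda/m}$ entrywise. The width condition gives $L\varepsilon_0\le h^2/2$.

Let $y_i\ne y_{i'}$ and $t_l=c\phi^2(1-l/(2L))$ with $c$ small. Then $1-\rho_0(i,i')\ge t_0$. If $1-\rho_{l-1}(i,i')\ge t_{l-1}$, then
\[
1-\rho_l(i,i')\ge t_{l-1}-Ct_{l-1}^{3/2}-\varepsilon_0\ge t_l,
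\]
because $\phi\le1/L$. For all pairs we have $\rho_0\ge2\mu^2-1\ge2\phi^2-1$, and $\rho_l\ge0$ for $l\ge1$. Hence $|\rho_l(i,i')|\le1-c\phi^2/2$ for opposite labels, which gives the first claim of (ii) when $C_1$ is large. If $i\not\sim i'$, then $\rho_l(i,i')\le\rho_{L-1}(i,i')+L\varepsilon_0\le1-h^2/2$. With the same lower bounds on $\rho_l$, this gives the second claim.

Finally, $j\in\cA_{l,i}(s)$ implies $|u_{ij}|\le\sqrt2s$, which has probability at most $2s$. The Chernoff bound gives (iv) for dyadic $s$, and monotonicity extends it to all $s$.
\end{proof}

\begin{proof}[Proof of (iii) and the rest of (i)]
Let $w$ be a unit vector determined by the layers below $l$. Changing the sign of a row of $W_l$ switches its activation and preserves the square of its inner product with $w$. So $X=\|\Sigma_{l,i}W_lw\|^2$ is distributed as $\frac2m\sum_j\chi_jg_j^2$, with independent fair bits $\chi_j$ and standard normals $g_j$. (If $x_{l-1,i}=0$, then $X=0$.) Thus $\EE X^t\le\EE e^{t(X-1)}\le e^{Ct^2/m}$ for $0<t\le m/8$.

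Take $t=m/(8L)$ and multiply over the layers. For a fixed unit vector $w$, Markov's inequality gives
\[
\Pr\big(\|N_{l,r,i}w\|^2>e^{C'}\big)\le e^{-(C'-C)m/(8L)}.
\]
There are at most $e^{m/L}$ supports of size $\lfloor m/(L\Lambda)\rfloor$, and each unit sphere on such a support has a $1/2$-net of size at most $5^{m/L}$. So $\|N_{l,r,i}P_{S'}\|\le C$ whenever $|S'|\le m/(L\Lambda)$. Splitting $[m]$ into $O(L\Lambda)$ such sets, or into singletons, gives
\begin{equation}\label{eq:N}
\|N_{l,r,i}\|\lesssim\sqrt L,\qquad\|N_{l,r,i}P_{S'}\|_F\le C\sqrt{|S'|}\quad\text{for every }S'\subseteq[m].
\end{equation}

Let $\Pi$ be the orthogonal projection onto the span of $x_{l-1,1},\dots,x_{l-1,n}$. Apply (T2) with $t^2=C\Lambda(|S|+|S'|)$ and take a union bound over $S$ and $S'$. This gives
\begin{equation}\label{eq:chevet}
\|P_SW_lY\|\lesssim m^{-1/2}\big(\|Y\|_F+\sqrt{|S|+|S'|}\,\|Y\|\big),\qquad Y\in\{N_{l-1,r,i},\ N_{l-1,r,i}P_{S'},\ \Pi\},
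\end{equation}
for all $S,S'\subseteq[m]$. The bounds on $M$ follow by taking $S=[m]$ or $|S|\le\beta m$. Those on $J$ then follow from $\sum_r\|D_r\|\le\sqrt L\|D\|_F$.

Both $f_W(x_i)$ and, for $l<L$, each coordinate of $b_{l,i}$ have the form $v^\top\Sigma_{L,i}W_Lw$, where $w$ is determined by the lower layers and $\|w\|\le C$. The coordinates of $\Sigma_{L,i}W_Lw$ are i.i.d.\ with sub-Gaussian norm at most $C/\sqrt m$. The entries of $v$ sum to zero, so the sum is centered. Hoeffding's inequality and $b_{L,i}=v$ complete (i).
\end{proof}

\begin{proof}[Proof of (v)]
Fix $l$ and $s$, and write $\cA_i=\cA_{l,i}(s)$. Define the load of neuron $j$ and the set of heavy neurons by
\[
\pi_j(a)=\sum_ia_i\ind\{j\in\cA_i\},\qquad\cH=\cH_l(s)=\{j:\pi_j(a)>\theta s\}.
\]

\emph{Heavy neurons.} Let $\varphi\le s/\sqrt{2\pi}$ be the density of $N(0,s^{-2})$, so that $e^{-u^2/(2s^2)}=\int\cos(\omega u)\varphi(\omega)\,d\omega$. Let $\Omega=2\sqrt\Lambda/h$, and let $\psi(u)$ be the part of this integral over $|\omega|>\Omega$. Then $|\psi|\le1$, and the remaining part is at most $\Omega s$. Since $j\in\cA_i$ implies $|u_{ij}|\le\sqrt2s$,
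\[
\pi_j(a)\le e\Omega s+e\,\Xi_j,\qquad\Xi_j=\sum_ia_i\psi(u_{ij}).
\]
For standard normal $u,u'$ with correlation $\rho$, integrating over $\omega$ first gives
\[
\EE\psi(u)\psi(u')=\iint_{|\omega|,|\omega'|>\Omega}\varphi(\omega)\varphi(\omega')e^{-(\omega+\rho\omega')^2/2-(1-\rho^2)\omega'^2/2}\,d\omega\,d\omega'\le se^{-(1-\rho^2)\Omega^2/2}.
\]
This is at most $s$ for every pair of examples. By (ii), it is at most $se^{-\Lambda}\le s/n$ when $i\not\sim i'$. Apply (T1) to the vectors $(\psi(u_{ij}))_{i\in[n]}$, with $R=n$. Since $s\ge n\Lambda/m$, we obtain
\[
\sum_j\Xi_j^2\le2ms\big(\|a\|_\sim^2+1/n\big)+Cn\Lambda\|a\|^2\le Cms\|a\|_\sim^2
\]
for all probability vectors $a$ at once. As $\theta\ge2e\Omega$, each $j\in\cH$ has $\pi_j(a)\le2e\Xi_j$, and hence $\pi_j(a)\le4e^2\Xi_j^2/(\theta s)$. Summing over $\cH$ proves the first inequality of (v).

\emph{Light neurons.} Let $H_iD=\sum_{r<l}N_{l-1,r,i}\Sigma_{r,i}D_rx_{r-1,i}$, which is zero for $l=1$. By \eqref{eq:N}, the linear map $H_i$ satisfies $\|H_i\|\lesssim L$ and $\|H_i\|_F^2\le CLm$. Decompose
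\[
J_{l,i}D=D_lx_{l-1,i}+W_l\Pi H_iD+W_l\Pi^\perp H_iD,
\]
and let $\|D\|_F=1$. We bound the contribution of each term to the second sum in (v).

The first term contributes at most $4\sum_{j\notin\cH}\pi_j(a)\|(D_l)_{j,\cdot}\|^2\le4\theta s$. By (iv) and \eqref{eq:chevet}, $\|P_{\cA_i}W_l\Pi\|^2\lesssim s+n/m\le2s$. So the second contributes $\lesssim L^2s\le L\theta s$.

For the third term, condition on the lower layers and on $W_l\Pi$. This fixes $H_i$ and $\cA_i$, while $W_l\Pi^\perp$ is distributed as $\sqrt{2/m}\,Z\Pi^\perp$ for a standard Gaussian matrix $Z$ with rows $Z_j^\top$. Round the entries of $a$ up to multiples of $1/m$, obtaining $\tilde a$. There are at most $(m+1)^n$ possible $\tilde a$, and $\|\tilde a-a\|_1\le n/m\le s$. The weights
\[
c_{ij}=\tilde a_i\ind\{j\in\cA_i\}\ind\{\pi_j(\tilde a)\le2\theta s\}
\]
therefore dominate $a_i\ind\{j\in\cA_i\setminus\cH\}$. They satisfy $\sum_ic_{ij}\le2\theta s$ and $\sum_{i,j}c_{ij}\le Csm$.

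Fix $\tilde a$, and let $X$ be the matrix with rows $\sqrt{c_{ij}}\,Z_j^\top\Pi^\perp H_i$. Its $nm$ rows lie in a fixed space of dimension at most $nm$. We have
\[
\|\EE X^\top X\|\le\sum_{i,j}c_{ij}\|H_i\|^2\lesssim L^2sm,\qquad
\|\EE XX^\top\|\le\max_j\sum_ic_{ij}\|H_i\|_F^2\le CL\theta sm .
\]
The second bound holds because $\EE XX^\top$ is block diagonal in $j$, and the norm of each block is at most its trace. By (T3), $\EE\|X\|\lesssim\sqrt{L\theta sm}$.

Moreover, $X$ is linear in $Z$ and $\|X\|^2\le\sum_{i,j}c_{ij}\|H_i\|^2\|Z_j\|^2\lesssim L^2\theta s\|Z\|_F^2$. Gaussian concentration for Lipschitz functions and a union bound over $\tilde a$ give
\[
\|X\|^2\lesssim L\theta sm+L^2\theta sn\lesssim L\theta sm
\]
for all $\tilde a$. The third term thus contributes at most $\frac2m\|X\|^2\lesssim L\theta s$.
\end{proof}

\begin{proof}[Proof of (vi)]
Let $s_i=\Sigma_{L,i}v/\sqrt m$, so that $\nabla_{W_L}q_i(W)=y_i\sqrt m\,s_ix_{L-1,i}^\top$. By (T1),
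\begin{equation}\label{eq:gates}
\mathrm{Gram}(s_i)\succeq\tfrac12\Psi_0(\rho_{L-1})-(Cn\Lambda/m)I .
\end{equation}
Put $w_i=a_iy_i\|x_{L-1,i}\|$. The Schur product theorem and \eqref{eq:tail} give
\[
\|G(W,a)\|_F^2\ge m\,w^\top\big(\mathrm{Gram}(s_i)\circ\rho_{L-1}\big)w\ge cmh\,w^\top Q_{L-1}w-Cn\Lambda\|a\|^2 .
\]
The entries of $Q_{L-1}$ are at least $(1-1/\nu)^{2\nu}\ge1/16$ when $i\sim i'$, and at most $m^{-2}$ when $y_i\ne y_{i'}$. In particular, $i\sim i'$ implies $y_i=y_{i'}$. Hence
\[
w^\top Q_{L-1}w\ge\|a\|_\sim^2/64-4m^{-2}\|a\|_1^2\ge c\|a\|_\sim^2 .
\]
Since $mh\gg n$, the claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:pert}}

Let $V=W+\Delta$ with $\|\Delta\|_F\le\tau$, and mark quantities computed at $V$ with a tilde. Let $\cF_{l,i}$ be the set of neurons at which $\tilde\Sigma_{l,i}$ and $\Sigma_{l,i}$ differ, and let $\beta_i=\max_l|\cF_{l,i}|/m$. On $\cF_{l,i}$, both $|z_{l,i}|$ and $|\tilde z_{l,i}|$ are at most $|\tilde z_{l,i}-z_{l,i}|$ coordinatewise.

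Dropping the index $i$, we treat two sequences together. Both start from $w_0=0$.
\begin{itemize}
\item\emph{Differences.} Here $D=\Delta$, $u_l=\tilde z_l-z_l$ and $w_l=\tilde x_l-x_l$. Put $e_l=\Delta_lw_{l-1}$ and $\xi_l=(\tilde\Sigma_l-\Sigma_l)\tilde z_l$.
\item\emph{Derivatives at $V$.} Here $D$ is arbitrary, $u_l=V_lw_{l-1}+D_l\tilde x_{l-1}$ and $w_l=\tilde\Sigma_lu_l$. Put $e_l=\Delta_lw_{l-1}+D_l(\tilde x_{l-1}-x_{l-1})$ and $\xi_l=(\tilde\Sigma_l-\Sigma_l)u_l$.
\end{itemize}
In both cases $u_l=W_lw_{l-1}+D_lx_{l-1}+e_l$ and $w_l=\Sigma_lu_l+\xi_l$. Also $\|w_l\|\le\|u_l\|$, and $\xi_l$ is supported on $\cF_l$ with $|\xi_l|\le|u_l|$. Unrolling the recursion gives
\begin{equation}\label{eq:unroll}
u_l=J_lD+e_l+\sum_{r<l}M_{l,r}(\Sigma_re_r+\xi_r).
\end{equation}
For derivatives, $\la\nabla q_i(V),D\ra=y_iv^\top w_L$, and the same unrolling gives
\begin{equation}\label{eq:out}
\la\nabla q_i(V)-\nabla q_i(W),D\ra=y_i\sum_lb_l^\top(\Sigma_le_l+\xi_l).
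\end{equation}

We begin with bounds for a single example.

\begin{lemma}\label{lem:coarse}
Suppose that (i), (iii) and (iv) of Theorem~\ref{thm:init} hold, $n/m\ll\beta\ll L^{-2}$, and $\tau\ll\beta^{3/2}L^{-1/2}$. Then $\beta_i\le\beta$ and $\|\nabla q_i(V)\|_F\lesssim\sqrt{Lm}$. With $R_i=L^2\tau+L^{3/2}\sqrt{\beta_i}$, both sequences satisfy
\[
\|u_l\|\lesssim L^{3/2}\|D\|_F,\qquad\sum_l\|e_l\|\lesssim L^2\tau\|D\|_F,\qquad\|(u_l-J_lD)_{\cF_l}\|\lesssim R_i\|D\|_F .
\]
\end{lemma}

\begin{proof}
Assume that $|\cF_r|\le\beta m$ for all $r<l_0$. With $l$ ranging over $l\le l_0$, let
\[
\mathsf U=\max_l\|u_l\|,\quad\mathsf V=\max_{l,\,|S|\le2\beta m}\|(u_l)_S\|,\quad\mathsf X=\max_l\|\tilde z_l-z_l\|,\quad\mathsf E=\sum_l\|e_l\| .
\]
By definition, $\mathsf E\le\sqrt L(\tau\mathsf U+\|D\|_F\mathsf X)$. By \eqref{eq:unroll} and (iii),
\[
\mathsf V\lesssim\sqrt L\|D\|_F+\mathsf E+L\sqrt\beta\,\mathsf V,\qquad\mathsf U\lesssim L\|D\|_F+\sqrt L\,\mathsf E+L\mathsf V .
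\]
Since $L\sqrt\beta\ll1$, we get $\mathsf V\lesssim\sqrt L\|D\|_F+\mathsf E$, and then
\[
\mathsf U\lesssim L^{3/2}\big(\|D\|_F+\tau\mathsf U+\|D\|_F\mathsf X\big).
\]
For differences, $\mathsf X=\mathsf U$ and $\|D\|_F\le\tau\ll L^{-3/2}$, so $\mathsf X\lesssim L^{3/2}\tau$. It follows for both sequences that
\[
\mathsf U\lesssim L^{3/2}\|D\|_F,\qquad\mathsf E\lesssim L^2\tau\|D\|_F,\qquad\mathsf V\lesssim\sqrt L\|D\|_F,
\]
with constants independent of $l_0$.

Suppose that $|\cF_{l_0}|>\beta m$, and choose $S\subseteq\cF_{l_0}$ with $\beta m<|S|\le2\beta m$. By (iv), at least $\beta m/2$ elements of $S$ lie outside $\cA_{l_0,i}(c\beta)$. For differences this gives $\mathsf V^2\ge c^2\beta^3/2$, which contradicts $L\tau^2\ll\beta^3$. By induction, $\beta_i\le\beta$ and the above bounds hold with $l_0=L$.

By \eqref{eq:unroll} and (iii), $\|(u_l-J_lD)_{\cF_l}\|\lesssim\mathsf E+L\sqrt{\beta_i}\,\mathsf V\lesssim R_i\|D\|_F$. Finally, (i) gives $\|\nabla q_i(W)\|_F^2\le4\sum_l\|b_l\|^2\lesssim Lm$. The right side of \eqref{eq:out} is $\lesssim\sqrt m(\mathsf E+L\sqrt\beta\,\mathsf V)\lesssim\sqrt{Lm}\|D\|_F$, which proves the gradient bound.
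\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pert}]
Let $\Lambda_1=C\Lambda^C$ with $C$ to be chosen last. No implied constant in Steps 1--3 depends on $\Lambda_1$. Set
\[
\theta=\Lambda_1L^3/h\ge\Lambda_1L^4,\qquad\tau=\Lambda_1^{-2}h^{3/2}L^{-5}n^{-1/2}.
\]
Since $\tau\ll L^{-7/2}$, Lemma~\ref{lem:coarse} applies and gives the bound $\Gamma$. Let $s_0$ be the dyadic number in $[\tau\sqrt{L\theta},2\tau\sqrt{L\theta})$. The width condition ensures $n\Lambda/m\le s_0\le1$.

By homogeneity, we may assume that $a$ is a probability vector. Write $\EE_a$ for the $a$-weighted average over $i$, and let $\kappa=\|a\|_\sim\in[n^{-1/2},1]$ and $\bar R^2=\EE_aR_i^2$.

\emph{Step 1: sorting the changed neurons by scale.} Assign to $j\in\cF_{l,i}$ the least dyadic $s\in[s_0,1]$ with $j\in\cA_{l,i}(s)$, or $s=2$ if there is none. Put $j$ in $\cF^{\rm hv}_{l,i}$ if $s\le1$ and $j\in\cH_l(s)$, and in $\cF^s_{l,i}$ otherwise. There are $O(\Lambda)$ scales. By Theorem~\ref{thm:init}(v), and by (iii) when $s=2$,
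\begin{equation}\label{eq:scales}
\EE_a|\cF^{\rm hv}_{l,i}|\lesssim m\kappa^2/\theta,\qquad\EE_a\|(J_{l,i}D)_{\cF^s_{l,i}}\|^2\lesssim L\theta s\|D\|_F^2\quad\text{for all }D .
\end{equation}

\emph{Step 2: counting them.} If $s>s_0$, then $|\tilde z_{l,i}-z_{l,i}|\ge s/(2\sqrt m)$ on $\cF^s_{l,i}$. Apply \eqref{eq:scales} with $D=\Delta$, and Lemma~\ref{lem:coarse} for differences. This gives
\begin{equation}\label{eq:count}
\frac{\EE_a|\cF^s_{l,i}|}m\lesssim\frac{\tau^2(L\theta s+\bar R^2)}{s^2}\le s_0+\frac{\bar R^2}{L\theta}.
\end{equation}
The same holds for $s=s_0$, by (iv) and the choice of $s_0$. Let $\chi=\kappa^2/\theta+s_0$. Summing over scales and layers gives $\EE_a\beta_i\lesssim L\chi+\bar R^2/\theta$. Since $\tau^2\le s_0$,
\[
\bar R^2\le2L^4\tau^2+2L^3\EE_a\beta_i\lesssim L^4\chi+L^3\bar R^2/\theta .
\]
As $\theta\gg L^3$, the last term can be absorbed, and $\bar R^2\lesssim L^4\chi$.

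\emph{Step 3: the gradient.} Let $\|D\|_F=1$, and let $u_{l,i}$ be the sequence of derivatives. Split $(u_{l,i})_{\cF_{l,i}}$ into the remainder $(u_{l,i}-J_{l,i}D)_{\cF_{l,i}}$ and the restrictions of $J_{l,i}D$ to the sets of Step 1. Apply the Cauchy--Schwarz inequality to each piece, using Lemma~\ref{lem:coarse}, (iii), \eqref{eq:scales} and \eqref{eq:count}:
\begin{align*}
\frac{\EE_a\|(u_{l,i})_{\cF_{l,i}}\|_1}{\sqrt m}
&\lesssim\EE_a\big[\sqrt{\beta_i}R_i\big]+\sqrt{\frac{L\kappa^2}\theta}+\sum_s\sqrt{\frac{\tau^2(L\theta s+\bar R^2)}{s^2}\cdot L\theta s}\\
&\lesssim L^{-3/2}\bar R^2+\kappa\sqrt{L/\theta}+L\theta\tau+\sqrt{s_0}\,\bar R\\
&\lesssim L^{5/2}\chi+\kappa\sqrt{L/\theta}+L\theta\tau .
\end{align*}
Since $\theta\ge L^4$ and $\kappa\le1$, we have $L^{5/2}\chi\le\kappa\sqrt{L/\theta}+2L\theta\tau$. Now average \eqref{eq:out} over $i$. Using $\|b_{l,i}\|_\infty\lesssim1$ and $\sum_l\|e_l\|\lesssim L^2\tau$, and taking the supremum over $D$, we obtain
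\[
\|G(V,a)-G(W,a)\|_F\lesssim\sqrt m\Big(\frac{L^{3/2}\kappa}{\sqrt\theta}+L^2\theta\tau\Big)
=\sqrt{mh}\Big(\frac\kappa{\sqrt{\Lambda_1}}+\frac1{\Lambda_1\sqrt n}\Big)\le\frac{2\sqrt{mh}\,\kappa}{\sqrt{\Lambda_1}}.
\]
By (vi), the left side is at most $\Lambda^{-1}\|G(W,a)\|_F$ once $\Lambda_1$ is large enough.
\end{proof}

\section{Proof of Theorem~\ref{thm:margin}}

The gradient in the last hidden layer is the outer product of an activation pattern and a feature vector. We map both factors close to a common vector and then work in the nuclear norm. In that norm the contributions of different examples hardly cancel, so each may be perturbed by a constant fraction.

Work on the event of Theorem~\ref{thm:init}. Let $\hat x_i=x_{L-1,i}/\|x_{L-2,i}\|$ and $\hat s_i=\|\hat x_i\|s_i$, with $s_i$ as in \eqref{eq:gates}. Then
\[
\nabla_{W_L}q_i(W)=\sqrt m\,d_iy_i\hat s_i\hat x_i^\top,\qquad d_i=\|x_{L-2,i}\|/\|\hat x_i\|\in[1/8,8].
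\]

\emph{A common representation.} Apply (T1) in layer $L-1$ to the vectors $(\sqrt2\sigma(u_{ij}))_{i\in[n]}$, replacing a vector by zero if one of its entries exceeds $C\sqrt\Lambda$. With high probability no vector is replaced, and the replacement changes the second moment matrix by at most $1/m$ in norm. With \eqref{eq:tail}, this gives the first of the inequalities
\[
\mathrm{Gram}(\hat x_i)+\varepsilon I\succeq\omega^2Q_{L-2},\qquad\mathrm{Gram}(\hat s_i)+\varepsilon I\succeq\omega^2Q_{L-2},
\]
where $\omega^2=ch^3$ and $\varepsilon\lesssim n/m$. The second follows from the first after adjusting constants, since \eqref{eq:gates} and \eqref{eq:tail} give $\mathrm{Gram}(\hat s_i)\succeq c\,\mathrm{Gram}(\hat x_i)-(Cn\Lambda/m)I$.

Choose unit vectors $\psi_i\in\RR^n$ with Gram matrix $Q_{L-2}$, and let $\mathbf e_i$ be the standard basis of $\RR^n$. By the first inequality, the map $(\hat x_i,\sqrt\varepsilon\,\mathbf e_i)\mapsto\omega\psi_i$ extends to a linear contraction. Restrict it to the first component, and do the same for $\hat s_i$. This gives contractions $T_1,T_2$ with
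\[
\|T_1\hat x_i-\omega\psi_i\|\le\sqrt\varepsilon,\qquad\|T_2\hat s_i-\omega\psi_i\|\le\sqrt\varepsilon .
\]
The width condition gives $\sqrt\varepsilon\le\omega/20$.

\emph{Perturbation.} Apply Lemma~\ref{lem:coarse} with $\beta=h^3/(C\Lambda^C)$ and radius $\tau_1=\beta^{3/2}L^{-1/2}/(C\Lambda^C)$. It gives the bound $\Gamma$. It also shows that, in $\cB(\tau_1)$, the vector $s_i$ moves by at most $\sqrt\beta$ and $x_{L-1,i}$ moves by $\lesssim L^{3/2}\tau_1$. Keeping the normalizing factors fixed, $\hat s_i$ and $\hat x_i$ therefore move by at most $\omega/20$. So for all $V\in\cB(\tau_1)$,
\[
T_2\nabla_{W_L}q_i(V)T_1^\top=\sqrt m\,\omega^2d_i\big(y_i\psi_i\psi_i^\top+E_i(V)\big),\qquad\|E_i(V)\|_*\le1/4 .
\]

\emph{Separation.} Let $Y$ be any convex combination of the gradients $\nabla q_i(V)$, over $i\in[n]$ and $V\in\cB(\tau_1)$. Then there is $a\in\RR^n_+$ with $\|a\|_1\ge1/8$ such that
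\[
T_2Y_LT_1^\top=\sqrt m\,\omega^2(A_+-A_-+E),\qquad A_\pm=\sum_{i:\,y_i=\pm1}a_i\psi_i\psi_i^\top,\qquad\|E\|_*\le\|a\|_1/4 .
\]
By Theorem~\ref{thm:init}(ii), $\operatorname{tr}(A_+A_-)\le m^{-4}\|a\|_1^2$. The inequality of \citet{powers1970} states that $\|A_+-A_-\|_*\ge\|A_+^{1/2}-A_-^{1/2}\|_F^2$ for positive semidefinite matrices. Hence
\[
\|A_+-A_-\|_*\ge\|a\|_1-2\operatorname{tr}\big(A_+^{1/2}A_-^{1/2}\big)\ge\|a\|_1-2\sqrt{n\operatorname{tr}(A_+A_-)}\ge\tfrac34\|a\|_1 .
\]
The matrix $T_2Y_LT_1^\top$ is $n\times n$, so
\[
\|Y\|_F\ge\frac{\|T_2Y_LT_1^\top\|_*}{\sqrt n}\ge\gamma_1:=\frac{\omega^2}{16}\sqrt{\frac mn}.
\]
The closed convex hull of the gradients is thus at distance at least $\gamma_1$ from the origin. Let $U$ be the direction of its point of least norm. Then $\la Y,U\ra\ge\gamma_1$ on the whole hull, which proves the theorem.\qed

\end{document}
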